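# EXACT STEPSIZE CONDITIONS FOR COMPUTING QUANTILES OF MIXING SEQUENCES USING ASYMMETRIC SIGNUM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric signum recursion computes a quantile of i.i.d. data under the Robbins–Monro stepsize conditions. We determine how far independence and the stepsize conditions can be relaxed together. We consider deterministic, nonincreasing stepsizes $\gamma_n\to0$ with an infinite sum. For every mixing rate, we give a series test that decides whether the recursion converges almost surely for all stationary sequences that have this rate and a unique quantile. When the test fails, we construct a counterexample with any prescribed continuous marginal. For the rate $n^{-r}$, the test reduces to $\sum\gamma_n^{1+r}<\infty$, so square summability is exactly the condition for the rate $1/n$. For a geometric rate, it reduces to $\gamma_n\log n\log\log n\to0$, which is strictly stronger than the condition for independent data.

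**Key words.** quantile estimation, stochastic approximation, signum functions, stepsizes, mixing

**AMS subject classification.** 62L20, 60F15, 60G10

## 1. Introduction.

Quantiles remain meaningful when data are too heavy-tailed to have an expectation. Kim and Powell [7] compute them with a recursion of Robbins–Monro type [11], which uses only the side of the current estimate on which each observation falls. They prove almost sure convergence for i.i.d. data when $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. They then apply the method to hourly electricity prices, where independence is implausible and convergence has to be checked numerically.

The signum function protects the recursion from one extreme observation, but not from a long run of observations on the same side. A run of length $1/\gamma_n$ moves the estimate by a constant. The permissible stepsizes must therefore depend on how quickly the data forget their past.

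The stochastic approximation literature reduces convergence to conditions on sample paths of the noise ([8], [14]). For bounded martingale noise, $\gamma_n\log n\to0$ can replace square summability [3]; see also [6] for the quantile recursion. For bounded noise with summable strong mixing coefficients, square summability makes the weighted noise series converge [10].

In probability theory, the closest results are of three kinds. Berbee [4] and Rio [10] give rates in the strong law for bounded mixing sequences, from which sufficient conditions for polynomial stepsizes can be derived. Bellow, Jones and Rosenblatt [2] characterize the moving averages that converge in every ergodic system, and our result for general ergodic data is a close relative of theirs. Finally, under geometric mixing, the inequality of Merlevède, Peligrad and Rio [9] bounds the probability of a fixed deviation of an average of $n$ terms by $\exp(-cn/(\log n\log\log n))$. Bryc and Dembo [5] obtain a large deviation principle under somewhat faster than geometric mixing.

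Our main contribution is a single condition, (2.3) below, that is necessary and sufficient for convergence over the whole class of stationary sequences with a given mixing rate and a unique quantile. The stepsizes are deterministic and nonincreasing, but neither they nor the rate need to vary regularly. The difficult direction is necessity. The natural counterexample inserts independent long runs into the data, and it is not sharp for geometric rates. We construct sequences whose runs are longer by a logarithmic factor in that case. As a by-product, the logarithm in the inequality of [9] cannot be removed.

We state the condition and prove convergence in §2. We construct the sequences with long runs in §3 and use them to prove necessity in §4. In §5, we evaluate the condition for standard rates, and §6 concludes.

## 2. Computing the Quantile of a Mixing Sequence.

In this section, we introduce the stepsize condition and show that it is sufficient.

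### 2.1. Model.

Fix $\alpha\in(0,1)$ and $Y_0\in\mathbb R$, and let

$$Y_n=Y_{n-1}-\gamma_n\,sgn_\alpha(Y_{n-1}-X_n),\qquad sgn_\alpha(u)=\begin{cases}1-\alpha,&u\ge0,\\-\alpha,&u<0.\end{cases}\tag{2.1}$$

Throughout the paper, the stepsizes are deterministic, positive and nonincreasing, with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. The sequence $(X_n)_{n\in\mathbb Z}$ is strictly stationary, and $q_\alpha$ is the $\alpha$-quantile of $X_0$. We call the quantile *unique* if $\mathbb P[X_0\le y]>\alpha$ for all $y>q_\alpha$.

The strong mixing coefficient $a(n)$ is the supremum of $|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge n)$. The coefficient $\beta(n)\ge a(n)$ is the total variation distance between the joint law of these two parts of the sequence and the product of their laws. We use two elementary facts. A law within distance $\delta$ of some product law is within $3\delta$ of the product of its own marginals. The $\beta$ coefficient of a countable family of independent sequences is at most the sum of their coefficients.

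A *mixing rate* is a nonincreasing sequence $b(n)\in[0,1]$ that tends to zero. For $x\ge1$, define

$$\tau(x):=\min\{n\ge1:b(n)\le2^{-x}\},\qquad L(x):=\sum_{0\le j\le\log_2x}2^j\,\tau(x/2^j).$$

Both functions are nondecreasing, $n<\tau(x)$ implies $b(n)>2^{-x}$, and

$$L(x)=\tau(x)+2L(x/2),\qquad x\ge2.\tag{2.2}$$

Roughly, $L(x)$ is the length of the longest run that the rate $b$ allows to have probability $2^{-x}$. The stepsizes enter through

$$\Gamma(s):=\max\{n\gamma_n:\gamma_n\ge1/s\},$$

where an empty maximum is zero. Our condition is

$$\sum_{k=1}^\infty2^{-k}\,\Gamma\big(C\,L(k)\big)<\infty\quad\text{for every }C>0.\tag{2.3}$$

### 2.2. Two Probability Bounds.

The first bound uses the Cantor-type blocking of [9].

**Lemma 2.1.** *Let $(\xi_i)$ be stationary with mean zero, $|\xi_i|\le1$ and $a(n)\le Kb(n)$. Write $S_\ell=\xi_1+\dots+\xi_\ell$. For every $\varepsilon>0$, there is a constant $C$ such that*

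$$\mathbb P[|S_\ell|>\varepsilon\ell]\le C2^{-k}\quad\text{whenever }k\ge1\text{ and }\ell\ge CL(k).$$

**Proof:** It suffices to prove the bound with $4\varepsilon$ in place of $\varepsilon$. Let $x=2^J\in(k/2,k]$. A set of level 0 is an interval of $m$ sites. A set of level $j$ consists of two sets of level $j-1$ separated by $\tau(2^j)$ unused sites. A set of level $J$ spans at most $xm+L(x)$ sites.

Let $T_j\in[0,2^j]$ be the sum of the absolute averages of $\xi$ over the $2^j$ intervals in a set of level $j$, and let $M_j=\mathbb E[2^{T_j/2}]\ge1$. Nonnegative variables $U,U'$ that depend on parts of the sequence at distance $n$ satisfy $\mathrm{Cov}(U,U')\le a(n)\|U\|_\infty\|U'\|_\infty$. Hence $M_j\le M_{j-1}^2+K2^{-2^{j-1}}$, and

$$2^{-j}\ln M_j\le2^{-(j-1)}\ln M_{j-1}+K2^{-2^{j-1}}.$$

Choose $j_*$ so that the last terms sum to at most $\varepsilon/20$ over $j>j_*$. By the weak law of large numbers, there is $m_0$ such that $2^{-j}\ln M_j\le\varepsilon/20$ for $j\le j_*$ and $m\ge m_0$. For these $m$, we have $\ln M_J\le\varepsilon x/10$, and Markov's inequality gives $\mathbb P[T_J>\varepsilon x]\le2^{-\varepsilon x/3}$.

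Given $s\ge C_1L(k)$, take $m=\lfloor(s-L(x))/x\rfloor$. Since $L(x)\ge x$, a large $C_1$ ensures that $m\ge m_0$ and that at most $L(x)+x\le\varepsilon s$ of the first $s$ sites are unused. Therefore,

$$\mathbb P[|S_s|>2\varepsilon s]\le2^{-\varepsilon k/6}.$$

Next, let $R=\lceil6/\varepsilon^2\rceil$. Place $R$ blocks of length $s=\lfloor\ell/R\rfloor-\tau(k)$ in $[1,\ell]$, separated by $\tau(k)$ sites. If $C$ is large, then $s\ge C_1L(k)$ and at most $\varepsilon\ell$ sites are unused. Thus $|S_\ell|>4\varepsilon\ell$ forces at least $\varepsilon R$ blocks to have absolute sum above $2\varepsilon s$. For a given collection of that many blocks, the probability is at most

$$2^{-\varepsilon^2Rk/6}+R\,a(\tau(k))\le(1+RK)2^{-k}.$$

There are at most $2^R$ collections. □

The second bound is a standard maximal ergodic inequality for cones, of the kind used in [2].

**Lemma 2.2.** *Let $(B_i)$ be a stationary $\{0,1\}$-valued sequence, and let $\Lambda\ge0$ and $\varepsilon>0$. The probability that $\sum_{i=n}^{n+s-1}B_i>\varepsilon s$ for some $n,s\ge1$ with $n\le\Lambda s$ is at most $(\Lambda+2)\mathbb E[B_0]/\varepsilon$.*

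**Proof:** First restrict to $s\le s_0$. For each $t\in[1,T]$ such that the event holds for $(B_{t+i})_i$, choose a witnessing interval $I_t=[t+n,t+n+s)$. Select disjoint intervals from this family greedily, longest first. Every $I_t$ meets a selected interval $I$ with $|I|\ge|I_t|$, and a given $I$ serves at most $(\Lambda+2)|I|$ values of $t$. The number of these $t$ is therefore at most

$$\frac{\Lambda+2}{\varepsilon}\sum_{1\le i\le T+(\Lambda+1)s_0}B_i.$$

Take expectations, divide by $T$, and let $T\to\infty$ and then $s_0\to\infty$. □

### 2.3. Convergence.

**Theorem 2.3.** *Assume (2.3). If $(X_n)$ is stationary, has a unique $\alpha$-quantile and satisfies $a(n)=O(b(n))$, then $Y_n\to q_\alpha$ almost surely.*

**Proof:** Fix $y$ and $\varepsilon\in(0,1)$, and let $\xi_i=1\{X_i\le y\}-\mathbb P[X_0\le y]$. We first show that, almost surely, for all large $n$ and all $s\ge1$,

$$\Big|\sum_{i=n}^{n+s-1}\xi_i\Big|\le3\varepsilon s+\frac{\varepsilon}{\gamma_n}.\tag{2.4}$$

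With $C$ from **Lemma 2.1**, put

$$\ell_k=\lceil CL(k)\rceil,\qquad B_i^k=1\{|\xi_i+\dots+\xi_{i+\ell_k-1}|>\varepsilon\ell_k\},\qquad\Lambda_k=\Gamma(\ell_{k+1}/\varepsilon^2)/\varepsilon.$$

By (2.3), $\sum_k(\Lambda_k+2)\mathbb E[B_0^k]<\infty$. **Lemma 2.2** and the Borel–Cantelli lemma show that, almost surely, for all large $k$,

$$\sum_{i=n}^{n+s-1}B_i^k\le\varepsilon s\quad\text{whenever }1\le n\le\Lambda_ks.$$

For large $n$, choose $k$ with $\ell_k\le\varepsilon^2/\gamma_n<\ell_{k+1}$. Then $k\to\infty$ with $n$, and $n\gamma_n\le\varepsilon\Lambda_k$. If $s<\varepsilon/\gamma_n$, then (2.4) is trivial. Otherwise, $n\le\Lambda_ks$ and $\ell_k\le\varepsilon s$. Replacing each $\xi_i$ by the average of $\xi_i,\dots,\xi_{i+\ell_k-1}$ changes the sum by at most $\ell_k$, and each average has absolute value at most $\varepsilon+B_i^k$. This proves (2.4).

Since the stepsizes are nonincreasing, summation by parts gives

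$$\Big|\sum_{i=n}^m\gamma_i\xi_i\Big|\le\varepsilon+3\varepsilon\sum_{i=n}^m\gamma_i,\qquad m\ge n.$$

Now take $y>q_\alpha$, $\delta=\mathbb P[X_0\le y]-\alpha>0$ and $\varepsilon<\delta/3$. When $Y_{i-1}\ge y$, the signum in (2.1) is at least $\delta+\xi_i$. If this holds for $n\le i\le m$ and $n$ is large, then

$$Y_m-Y_{n-1}\le\varepsilon-(\delta-3\varepsilon)\sum_{i=n}^m\gamma_i.$$

Hence the iterates fall below $y$ infinitely often. A late excursion above $y$ starts within one stepsize of $y$ and then rises by at most $\varepsilon$, so $\limsup Y_n\le y+\varepsilon$. Letting $y\downarrow q_\alpha$ and $\varepsilon\downarrow0$ along a sequence gives $\limsup Y_n\le q_\alpha$. The argument for $y<q_\alpha$ is symmetric. □

The scalar optimization algorithm in [7, §3.2] is also an instance of (2.1). If a convex function $F_n$ has smallest minimizer $X_n$, then its right derivative at $\theta$ is nonnegative exactly when $\theta\ge X_n$. Our results thus apply to that algorithm, with the limit being a quantile of the sample minimizers.

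## 3. Mixing Sequences with Long Runs.

In this section, we show that runs with length of order $L(x)$ can have probability $2^{-O(x)}$.

Suppose that several independent blocks each spell a rare word $w$ with small probability. Add to their joint law a small positive multiple of $\bigotimes(\delta_w-\delta_{0\cdots0})$, where $\delta$ denotes a point mass. This raises the probability that every block spells $w$. As in the classical parity example of pairwise independence, it changes no marginal that omits a whole block. The modification is therefore invisible across any gap that contains a block. We apply it at many scales and at every position.

The sum (3.3) that combines these modifications has the form of the Boolean moment-cumulant formula [13]. Algebraic constructions of finitely dependent sequences go back at least to [1].

### 3.1. A Hierarchical Construction.

**Lemma 3.1.** *Let $u\ge16$, $H\ge0$ and $g_1,\dots,g_H\ge0$. Put $G_0=1$ and $G_l=2G_{l-1}+g_l$, and assume $G_l\le u2^l$ for all $l$. Call $l$ active if $g_l>0$, and assume that every active $l$ satisfies*

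$$l\le g_l\le G_l/40,\qquad g_l\ge4g_i\ \text{ for all }i<l.$$

*Then there is a stationary sequence $(Z_t)$, over a finite alphabet containing $0$, such that*

1. *$\mathbb P[Z_0\ne0]\le4\cdot2^{-u}$;*
2. *$\beta_Z(n)\le\sum_{l:\,50g_l>n}2^{-u2^{l-1}}$ for every $n\ge1$;*
3. *$\mathbb P[Z_1,\dots,Z_N\text{ are all nonzero}]\ge2^{-4u2^H}$ for some integer $N\ge G_H/4$.*

**Proof:**

*Step 1: Words.* The alphabet consists of $0$, $1$ and brackets $\langle_l$, $\rangle_l$ for $1\le l\le H$. Define a probability $\pi$ by $\pi(1)=2^{-u}$ and $\pi(\langle_l)=\pi(\rangle_l)=2^{-u-l}$, with the remaining mass on $0$. Then $\pi(0)\ge1-3\cdot2^{-u}\ge2^{-1/6}$.

Define words $w_l$ of length $n_l$ by $w_0=1$ and

$$w_l=\begin{cases}\langle_l\;w_{l-1}\,w_{l-1}\,w_{e(l)}\;\rangle_l,&l\text{ active},\\ \langle_l\;w_{l-1}\,w_{l-1}\;\rangle_l,&\text{otherwise},\end{cases}$$

where $e(l)$ is the largest $i<l$ with $n_i\le g_l$. We call $w_{e(l)}$ the *extra word*. The subwords that arise in this recursion are *nodes*, and a copy of $w_i$ is a node of level $i$. We claim that

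$$2n_{l-1}<n_l\le4n_{l-1},\qquad G_l/4\le n_l\le3G_l-2.\tag{3.1}$$

The induction step is immediate for inactive $l$. For active $l$, we have $G_{l-1}>16g_l$, so $l\ge2$ and $n_{l-2}\ge G_{l-1}/16>g_l\ge n_0$. Hence $0\le e(l)\le l-3$ and $g_l/4<n_{e(l)}\le g_l$, which gives (3.1). Since the nonzero $g_l$ at least quadruple, $e(l)$ is strictly increasing along the active levels.

Our target probabilities are $p_0=2^{-u}$ and $p_l=2^{-2(u+l)}p_{l-1}^2$. These contain no factor for the extra word, and they satisfy

$$2^{-4u2^l}\le p_l\le2^{-u2^l}.$$

Put $r_l=p_{e(l)}$ for active $l$, and $r_l=1$ otherwise.

*Step 2: Signed measures.* Let $l$ be active and $i=e(l)+2<l$. All extra words in $w_l$ have level below $i$, so $w_l$ has exactly $2^{l-i}$ nodes of level $i$. Call them its *switches*. An *atom of level $l$* is a word obtained from $w_l$ by replacing some number $f\ge0$ of switches by strings of zeros. Give this atom the mass

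$$\nu_l(z)=(-1)^f\,p_l(1-r_l),$$

and give all other words of length $n_l$ mass zero. Summing $\nu_l$ over the letters of any one switch gives zero. The sum $\|\nu_l\|$ of the absolute masses satisfies

$$2n_l\|\nu_l\|\le6u2^l\cdot2^{2^l}2^{-u2^l}\le2^{-u2^{l-1}}.\tag{3.2}$$

For a word $z$ on a finite interval $I$, define

$$\mu_I(z)=\sum_{\mathcal B}\ \prod_{B\in\mathcal B}\nu_B(z|_B)\prod_{t\in I\setminus\bigcup\mathcal B}\pi(z_t).\tag{3.3}$$

Here $\mathcal B$ ranges over the families of disjoint subintervals of $I$ whose lengths are $n_l$ for active levels $l$, and $\nu_B$ is the corresponding $\nu_l$. Only the empty family contributes to the total mass, which is therefore one. We write $\mu(z)$ when the interval is understood.

*Step 3: Positivity.* In any word, two occurrences of atoms are nested or disjoint. Otherwise, the one of lower or equal level would contain an end bracket of the other, and an atom of level $l$ has brackets of level at least $l$ only at its own two ends. Consequently, $\mu(z)$ is the product of the values of $\mu$ on the maximal occurrences of atoms and the values of $\pi$ on the remaining letters. It suffices to prove that $\mu$ is nonnegative on atoms.

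Inside $w_l$, or inside an atom obtained from it, every occurrence of an atom begins with an opening bracket and so occupies exactly the position of a node. Thus (3.3) factors over the children and the two brackets of a node, except for the term in which the whole node belongs to $\mathcal B$. By induction,

$$\mu(w_l)=p_lr_l+p_l(1-r_l)=p_l.$$

Now let $z$ be an atom of level $l$ with $f\ge1$ zeroed switches, each of level $i=e(l)+2$. A node of level $l'<l$ that contains a zeroed switch is not an atom of level $l'$. Indeed, if $l'$ is active, the runs of zeros in its atoms have length at most $2n_{e(l')+2}<n_i$.

We can therefore compare $z$ with $w_l$ node by node. Each zeroed switch contributes a factor $\pi(0)^{n_i}/p_i$. Each node of level $l'\in(i,l]$ that contains a zeroed switch contributes a factor $r_{l'}$, and there are at most $f$ such nodes at each level. Hence

$$\mu(z)-\nu_l(z)\ge p_l\Big(\frac{\pi(0)^{n_i}}{p_i}\prod_{l'\le l}r_{l'}\Big)^f.$$

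Since $n_i\le3u2^i$, we have $\pi(0)^{n_i}\ge2^{-u2^i/2}\ge p_i^{1/2}$. Since the $e(l')$ are distinct and $p_{j+1}\le p_j^2$, we also have $\prod_{l'\le l}r_{l'}\ge p_{e(l)}^2\ge p_i^{1/2}$. Therefore, $\mu(z)\ge p_l+\nu_l(z)\ge0$.

*Step 4: The stationary sequence.* Let $F$ be a finite set of sites. In the marginal of (3.3) on $F$, every family with a member disjoint from $F$ contributes zero. The marginal is thus the same for all $I$ that contain the $n_H$-neighborhood of $F$. These marginals are consistent and translation invariant, and they define $(Z_t)$.

To prove 2, let $t=\lfloor n/2\rfloor$ and split (3.3) according to the interval, if any, that contains both $t$ and $t+1$:

$$\mu_I=\mu_{I\cap(-\infty,t]}\otimes\mu_{I\cap(t,\infty)}+\sum_{B\supseteq\{t,t+1\}}\mu_{\text{left of }B}\otimes\nu_B\otimes\mu_{\text{right of }B}.$$

In $w_l$, a stretch that meets no switch contains at most $2l$ brackets outside extra words and at most one extra word from each active level. Its length is at most $4g_l$. A switch has length at most $16g_l$. An interval $B$ of level $l$ in the sum therefore has a whole switch within distance $20g_l$ of $t$.

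If $n\ge50g_l$, this switch lies in $[1,n-1]$, and the term vanishes when those sites are summed out. Every other level contributes at most $n_l$ terms, each of norm $\|\nu_l\|$. The marginal outside $[1,n-1]$ is thus within total variation distance $\frac12\sum_{l:\,50g_l>n}n_l\|\nu_l\|$ of a product law. Letting $I$ increase to $\mathbb Z$ and using (3.2) proves 2.

Splitting according to the interval that contains the site $0$ gives

$$\mathbb P[Z_0\ne0]\le1-\pi(0)+\sum_ln_l\|\nu_l\|\le4\cdot2^{-u}.$$

Finally, by the bracket argument in Step 3, an atom that meets an occurrence of $w_H$ lies inside it. Hence $\mu(z\,w_H\,z')=\mu(z)\,p_H\,\mu(z')$. Summing over $z$ and $z'$ proves 3 with $N=n_H$. □

### 3.2. Scaling to a Given Mixing Rate.

**Proposition 3.2.** *Assume $L(2^J)/2^J\to\infty$, and let $c=10^{-6}$. For every $\eta>0$ and all sufficiently large $x=2^J$, there is a stationary $\{0,1\}$-valued sequence $(V_t)$ such that $\mathbb P[V_0=1]\le\eta$, $\beta_V(n)\le\eta b(n)$ for all $n$, $\beta_V(\tau(x))=0$, and*

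$$\mathbb P[V_1=\dots=V_{\lfloor cL(x)\rfloor}=1]\ge2^{-17x}.$$

**Proof:**

*Step 1: Choice of levels.* Let $d_j=\tau(2^j)/2^j$, so that $L(x)=x\sum_{j=0}^Jd_j$. By assumption, $\sum d_j=\infty$, and so $\tau$ is unbounded. Fix $j_1\ge5$ with $\tau(2^{j_1})\ge2$ and $41\cdot2^{-2^{j_1}}\le\eta$. For large $J$,

$$m:=\sum_{j=j_1}^Jd_j\ge\frac{L(x)}{2x}.$$

Select $j_1$, and then repeatedly select the first $j\le J$ at which $\tau(2^j)$ is at least four times its last selected value. The selected $d_j$ sum to at least $m/5$. Discard those with $d_j<m2^{-j}$, and call the remaining set of levels $S$. With $D_j=\sum_{i\in S,\,i\le j}d_i$, we have $D_J\ge m/10$.

Let $\theta=1/120$, and let $j_0$ be the last $j\in S$ with $d_j\ge\theta D_j$. The first element of $S$ qualifies, so $j_0$ exists. Put

$$\tau_0=\tau(2^{j_0}),\qquad u=4\cdot2^{j_0},\qquad H=J-j_0.$$

For $1\le l\le H$, let $\tilde g_l=\theta\tau(2^{j_0+l})/\tau_0$ if $j_0+l\in S$, and $\tilde g_l=0$ otherwise. Define $\tilde G_l$ from these numbers as in **Lemma 3.1**. Then

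$$\frac{\theta D_{j_0+l}}{d_{j_0}}\le\frac{\tilde G_l}{2^l}=\frac{d_{j_0}+\theta(D_{j_0+l}-D_{j_0})}{d_{j_0}}\le\frac m{d_{j_0}}\le2^{j_0}.\tag{3.4}$$

For $j_0+l\in S$, we have $\tilde g_l/2^l=\theta d_{j_0+l}/d_{j_0}$, so the choice of $j_0$ gives $\tilde g_l\le\theta\tilde G_l$.

Set $g_l=\tilde g_l$ if $\tilde g_l\ge l$, and $g_l=0$ otherwise. Then $\tilde G_l-G_l\le2^l\sum_ii2^{-i}\le2G_l$. Hence $G_l\ge\tilde G_l/3$ and $g_l\le G_l/40$. All the assumptions of **Lemma 3.1** hold, and we take $Z$ and $N$ from it.

*Step 2: Change of time.* Let $M=\lfloor\tau_0/2\rfloor\ge\tau_0/3$. Repeating each letter exactly $M$ times would create a periodicity, so we use the winnowing rule of [12]. Give the sites i.i.d. uniform labels, independent of $Z$, and mark the site with the smallest label in every window of $M$ consecutive sites.

Every window contains a mark, and whether a site is marked depends only on labels within distance $M-1$. As the window slides by one site, the selected site changes exactly when the smallest of $M+1$ labels is at an end. The marks therefore have density $2/(M+1)$.

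Let $\kappa(0)=0$, let $\kappa(t)-\kappa(t-1)$ indicate a mark at $t$, and define the stationary sequence

$$V_t=1\{Z_{\kappa(t)}\ne0\}.$$

We have $\mathbb P[V_0=1]\le4\cdot2^{-u}\le\eta$.

*Step 3: Mixing.* Let $n\ge2M$. The marks in $(-\infty,0]$ are independent of those in $(n,\infty)$, and $\kappa(n)\ge\lfloor n/M\rfloor\ge n/\tau_0$. Given the marks, the joint law of $(Z_i)_{i\le0}$ and $(Z_{\kappa(n)+i})_{i\ge0}$ is within $\beta_Z(\lfloor n/M\rfloor)$ of a product law that does not depend on the marks. Thus $\beta_V(n)\le\beta_Z(\lfloor n/M\rfloor)$. Since $50g_l>n/\tau_0$ implies $n<\tau(2^{j_0+l})$,

$$\beta_V(n)\le\sum_{j_0<j\le J:\ \tau(2^j)>n}2^{-2\cdot2^j}\le b(n)\sum_{j>j_0}2^{-2^j}\le2^{-2^{j_1}}b(n).$$

The first sum is empty for $n=\tau(x)$.

For $n<2M$, we have $b(n)>2^{-2^{j_0}}$. The sites $1,\dots,2M$ use at most five letters of $Z$ on average, so $V$ vanishes on them except with probability $20\cdot2^{-u}$. Replacing these entries by zeros gives

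$$\beta_V(n)\le\beta_V(2M)+40\cdot2^{-u}\le41\cdot2^{-2^{j_1}}b(n)\le\eta b(n).$$

*Step 4: Runs.* By (3.4), $\tilde G_H\ge\theta xD_J/\tau_0\ge\theta L(x)/(20\tau_0)$. Since $N\ge\tilde G_H/12$, we have $cL(x)\le MN/4$. The expected number of marks in $[1,cL(x)]$ is thus at most $N/2$. With probability at least $1/2$, this interval uses at most $N$ consecutive letters of $Z$. The required probability is at least $\frac12\,2^{-4u2^H}=\frac12\,2^{-16x}$. □

## 4. Necessity of the Stepsize Condition.

In this section, we show that **Theorem 2.3** cannot be improved for any mixing rate, even if $a(n)$ is replaced by the larger coefficient $\beta(n)$.

**Theorem 4.1.** *Assume that (2.3) fails, and let $F$ be a continuous distribution function. There is a stationary sequence $(X_n)$ with marginal $F$ and $\beta(n)\le b(n)$ for all $n\ge1$ such that, for every $Y_0$,*

$$\mathbb P[Y_n\to q_\alpha]=0.$$

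**Proof:** It suffices to find $\delta>0$ and a stationary $\{0,1\}$-valued sequence $V$, with $\beta_V\le b$ and $\rho:=\mathbb P[V_0=1]<\alpha$, that has the following property:

$$\text{almost surely, there are arbitrarily late intervals }I\text{ with }V=1\text{ on }I\text{ and }\sum_{t\in I}\gamma_t\ge\delta.\tag{4.1}$$

Indeed, take i.i.d. uniform variables $U_t$ independent of $V$. Let $X_t=F^{-1}(\rho U_t)$ when $V_t=1$, and $X_t=F^{-1}(\rho+(1-\rho)U_t)$ otherwise. This sequence has the required marginal and mixing rate. If $Y_n\to q_\alpha>F^{-1}(\rho)$, then $Y_n$ decreases by at least $(1-\alpha)\delta$ on each late interval in (4.1), which is a contradiction.

Let the series in (2.3) diverge for some $C_0\ge1$. By (2.2), $L(k)\le128(\tau(k)+L(k/128))$ for $k\ge128$. With $C=256C_0$,

$$\Gamma(C_0L(k))\le\Gamma(C\tau(k))+\Gamma(CL(k/128)).\tag{4.2}$$

*Case 1: $\sum_k2^{-k}\Gamma(C\tau(k))=\infty$.* Here $\Gamma(C\tau(k))\to\infty$. For large $k$, let $m_k$ attain the maximum that defines $\Gamma(C\tau(k))$, and put

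$$s_k=\lceil1/(C\gamma_{m_k})\rceil\le\tau(k).$$

Then $m_k\to\infty$. We use only $k$ so large that $s_k\le2/(C\gamma_{m_k})\le m_k/4$.

Let $\eta=\alpha/6$. Independently for each $k$ and $t$, place a run on $(t-s_k,t]$ with probability $\eta2^{-k}/s_k$. Let $V$ indicate the union of the runs, so that $\rho\le\eta$. Deleting the runs that meet both $(-\infty,0]$ and $[n,\infty)$ makes the two sides independent. Hence

$$\beta_V(n)\le3\eta\sum_{k:\,\tau(k)>n}2^{-k}\le6\eta b(n)\le b(n).$$

The expected number of runs of type $k$ that end in $(m_k/2,m_k]$ is at least $(\eta C/4)2^{-k}\Gamma(C\tau(k))$. By the second Borel–Cantelli lemma, such runs occur for infinitely many $k$. Each lies in $[m_k/4,m_k]$ and has stepsize sum at least $s_k\gamma_{m_k}\ge1/C$. This proves (4.1).

*Case 2: $\sum_k2^{-k}\Gamma(C\tau(k))<\infty$.* By (4.2), $\Gamma(CL(k/128))\ge2^{k/2}$ for infinitely many $k$. Round $k/128$ up to a power of two $x$. We obtain infinitely many pairs $(x,n)$ with

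$$CL(x)\gamma_n\ge1,\qquad n\gamma_n\ge2^{32x}.$$

For large $x$, we have $\Gamma(C\tau(x))\le2^x$, which forces $C\tau(x)\gamma_n<1$.

Now decrease $x$ to the least power of two with $CL(x)\gamma_n\ge1$. The other two inequalities remain true, and $x\to\infty$ because $\gamma_n\to0$. By minimality and (2.2), $CL(x)\gamma_n<3$. Thus, for arbitrarily large powers of two $x$, there is an $n$ with

$$\gamma_n\ge\frac1{CL(x)},\qquad n\ge2^{32x}L(x).\tag{4.3}$$

Suppose first that $L(2^J)/2^J\to\infty$. For $i=1,2,\dots$, choose such pairs $(x_i,n_i)$ with $x_i\to\infty$, and with $x_i$ large enough for **Proposition 3.2** to apply with $\eta=\alpha2^{-i-1}$. Take the resulting sequences $V^{(i)}$ to be independent, and let $V=\max_iV^{(i)}$. Then $\beta_V\le b$ and $\rho\le\alpha/2$.

By (4.3), the interval $(n_i/2,n_i]$ contains at least $2^{32x_i-3}$ intervals of length $\lfloor cL(x_i)\rfloor$ separated by $\tau(x_i)$ sites. The events that $V^{(i)}=1$ on these intervals are independent, and each has probability at least $2^{-17x_i}$. At least one of them occurs with probability tending to one, so almost surely this happens for infinitely many $i$. For large $i$, each interval has stepsize sum at least $c/(2C)$. This proves (4.1).

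Otherwise, the nondecreasing sequence $L(2^J)/2^J$ is bounded. Let $V$ be i.i.d. with $\rho=\alpha/2$. For a small enough $c'>0$, a given interval of length $\lfloor c'L(x)\rfloor$ is filled with ones with probability at least $2^{-17x}$. The same counting argument proves (4.1). □

## 5. Stepsizes for Standard Mixing Rates.

In this section, we make (2.3) explicit. We say that stepsizes are *valid* for a class of stationary sequences if $Y_n\to q_\alpha$ almost surely for every member with a unique $\alpha$-quantile. The class of a rate $b$ consists of the sequences with $a(n)\le b(n)$. By **Theorems 2.3** and **4.1**, validity for this class is equivalent to (2.3).

| Class | Order of $L(k)$ | Stepsizes are valid if and only if |
|---|---|---|
| $\sum_n1/\log(2/b(n))<\infty$, including i.i.d. data | $k$ | $\gamma_n\log n\to0$ |
| $b(n)=e^{-rn}$, $r>0$ | $k\log k$ | $\gamma_n\log n\log\log n\to0$ |
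| $b(n)=e^{-n^r}$, $0<r<1$ | $k^{1/r}$ | $\gamma_n(\log n)^{1/r}\to0$ |
| $b(n)=n^{-r}$, $r>0$ | $2^{k/r}$ | $\sum\gamma_n^{1+r}<\infty$ |
| all ergodic sequences | | $\sup_nn\gamma_n<\infty$ |

TABLE 5.1. *Exact conditions for deterministic nonincreasing stepsizes with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Terms with $b(n)=0$ in the first row count as zero.*

**Corollary 5.1.** *The conditions in **Table 5.1** are necessary and sufficient.*

**Proof:** Since $\tau(x)=1+\#\{n:b(n)>2^{-x}\}$, exchanging sums shows that

$$\sum_j\tau(2^j)2^{-j}<\infty\quad\text{if and only if}\quad\sum_n\frac1{\log(2/b(n))}<\infty.\tag{5.1}$$

This gives the order of $L$ in the first row. The other orders follow directly from the definition.

In the first three rows, let $f(k)$ be the listed order. If $\gamma_nf(\log_2n)\to0$, then for fixed $C$ and large $k$, the inequality $\gamma_n\ge1/(CL(k))$ forces $n\le2^{k/2}$. Hence (2.3) holds. Otherwise, $\gamma_nf(\log_2n)$ is bounded away from zero along a subsequence. For $k=\lfloor\frac12\log_2n\rfloor$ along it and a suitable $C$, we obtain $\Gamma(CL(k))\ge4^k/(CL(k))$, and (2.3) fails.

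In the fourth row, (2.3) is equivalent to $\sum_j2^{-jr}\Gamma(2^j)<\infty$. With $N_j=\#\{n:\gamma_n\ge2^{-j}\}$,

$$2^{-j}N_j\le\Gamma(2^j)\le\Gamma(1)+2\sum_{i=1}^j2^{-i}N_i.$$

The condition is thus equivalent to $\sum_j2^{-j(1+r)}N_j<\infty$, and hence to $\sum\gamma_n^{1+r}<\infty$.

For the last row, suppose that $n\gamma_n$ is bounded. By the ergodic theorem, the sum in (2.4) is $o(n+s)$ as $n\to\infty$, uniformly in $s$. Hence (2.4) holds, and the rest of that proof applies. If $n\gamma_n$ is unbounded, choose $b$ to decrease so slowly that $\Gamma(\tau(k))\ge2^k$ for all $k$. **Theorem 4.1** gives a counterexample, which is ergodic because it is mixing. □

The last row supports the rule $\gamma_n=\sigma/n$ proposed on practical grounds in [7]. Stepsizes of any larger order fail for some ergodic sequence. We can also identify the exact reach of the two familiar stepsize conditions.

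**Corollary 5.2.** *Among the stepsizes considered here, all those with $\sum\gamma_n^2<\infty$ are valid for the class of $b$ if and only if $b(n)=O(1/n)$. All those with $\gamma_n\log n\to0$ are valid if and only if $\sum_n1/\log(2/b(n))<\infty$.*

**Proof:** Sufficiency follows from **Theorem 2.3** and **Table 5.1**.

If $nb(n)$ is unbounded, then so is $\tau(k)/2^k$. Choose increasing $k_i$ with $\tau(k_i)\ge2^{k_i+i}$. Put $m_0=0$ and $m_i=2^{k_i}\tau(k_i)$, and let $\gamma_n=1/\tau(k_i)$ for $m_{i-1}<n\le m_i$. Then $\sum\gamma_n^2\le\sum2^{-i}$, while $\Gamma(\tau(k_i))\ge2^{k_i}$.

If the series in (5.1) diverge, then $L(k)/k\to\infty$. Put $m_0=0$ and $m_k=2^kL(k)$, and let $\gamma_n=1/L(k)$ for $m_{k-1}<n\le m_k$. Then $\gamma_n\log n\to0$, while $\Gamma(L(k))\ge2^k$.

In both cases, $\sum\gamma_n=\infty$ and (2.3) fails. □

The extra factor $\log\log n$ in the second row of **Table 5.1** reflects the following fact about averages.

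**Corollary 5.3.** *Let $b(n)=e^{-rn}$ with $r>0$. In the setting of **Lemma 2.1**, for every $\varepsilon>0$ there are $c',C>0$ such that $\mathbb P[|S_n|>\varepsilon n]\le Ce^{-c'n/\log n}$ for $n\ge2$. Conversely, there are a constant $C'$ and a stationary $\{0,1\}$-valued sequence with mean at most $1/2$ and $\beta_V\le b$ such that*

$$\mathbb P[V_1=\dots=V_n=1]\ge e^{-C'n/\log n}\quad\text{for infinitely many }n.$$

**Proof:** Here $L(k)$ has order $k\log k$. For the upper bound, take $k$ to be a small multiple of $n/\log n$ in **Lemma 2.1**. For the lower bound, take the maximum of independent sequences from **Proposition 3.2**, with $\eta=2^{-i-1}$ and $x_i\to\infty$. □

## 6. Conclusion.

We have found the exact tradeoff between the mixing rate of stationary data and the deterministic, nonincreasing stepsizes that guarantee convergence of the asymmetric signum recursion. For these stepsizes, the Robbins–Monro conditions remain sufficient down to the mixing rate $1/n$ and no further, and only stepsizes of order at most $1/n$ work for all ergodic data. Necessity refers to the worst sequence with a given rate, so a particular sequence may tolerate larger stepsizes. We have not treated stepsizes that are nonmonotone or that adapt to the observations.
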